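# What is left of introspection after topic-based communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topic-based communication, the action through which some agents tell everybody what they know about a given formula, does not preserve equivalence relations. This paper determines the laws of individual and distributed knowledge that hold for $n$ agents who start in an S5 model and then perform an arbitrary finite sequence of such actions, assuming infinitely many atoms. It shows that the resulting logic embeds faithfully into S5 with $2^n-1$ independent modalities. It then gives a sound and weakly complete system with finitely many axiom schemes, in which introspection is replaced by principles with up to $2^{2^{n-1}-1}+1$ nested conditions. Such growth cannot be avoided with static axioms: for $n\ge 2$, every sound and complete extension of the known calculus by static schemes contains a scheme with at least $2^{2^{n-1}-2}$ subformulas.

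## 1 Introduction

Epistemic logic (Fagin et al. 1995) describes an agent's knowledge by means of a relation linking the situations she cannot tell apart. In most applications this is an equivalence relation. Knowledge then obeys the laws of S5: it is truthful, and the agent knows both what she knows and what she does not.

Dynamic epistemic logic (van Ditmarsch et al. 2007) adds actions that transform these relations. In some of them, agents pass on *all* their information (Ågotnes and Wáng 2017, Baltag and Smets 2020). These actions intersect relations, so S5 agents remain S5 agents. Velázquez-Quesada (2022) introduced a finer action, in which the senders share only what they know about a *topic*. Its invariance properties, model checking and quantified versions were studied by Galimullin and Velázquez-Quesada (2023).

The 2022 paper axiomatises the action over arbitrary relational models, and it makes two observations. First, the action preserves reflexivity and symmetry, but not transitivity. Second, two successive actions cannot in general be replaced by one. Thus, a single act can damage introspection, and further acts may add to the damage. This raises a question that does not seem to have been addressed: *which laws of knowledge survive every conversation among S5 agents?*

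One might expect little more than the laws of reflexivity and symmetry. This paper shows that much more survives. For $n$ agents, infinitely many atoms and the language of distributed knowledge, the results are the following.

- After a conversation of any length, each agent behaves as a committee of $2^{n-1}$ S5 agents, knowing just what all its members know. The committees overlap in a fixed pattern, and this accounts for all the surviving laws (Theorem 1).
- These laws have a weakly complete axiomatisation with finitely many schemes (Theorem 2). It is the strongest extension of the 2022 calculus that is sound for S5 models.
- For two, three, four and five agents, the longest new axiom nests $3$, $9$, $129$ and $32\,769$ conditions, and these cut-off points are exact. Moreover, for $n\ge2$, any other complete choice of *static* axiom schemes includes one of doubly exponential size (Theorem 3). With six agents, it has over a thousand million subformulas.

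Section 2 recalls the setting. Section 3 describes the models that conversations produce, and Section 4 axiomatises them and discusses related work. Section 5 looks at conversations of bounded length, and Section 6 concludes. Propositions are proved where they are stated, and the three theorems are proved in the appendix.

## 2 Basic system

Fix a set $A$ of $n\geq1$ agents and a countably infinite set $P$ of atoms. A *group* is a non-empty subset of $A$. The letters $G,H,J$ always denote groups.

**Definition 1 (Model).** A *model* is a tuple $M=\langle W,R,V\rangle$ with $W\neq\emptyset$, a relation $R_a\subseteq W\times W$ for each $a\in A$, and $V:P\to\wp(W)$. For $S\subseteq A$, put $R_S:=\bigcap_{a\in S}R_a$, with $R_\emptyset:=W\times W$. An *S5 model* is one in which every $R_a$ is an equivalence relation.

**Definition 2 (Language).** Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid D_G\varphi\mid[S_\varphi!]\varphi,$$
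with $p\in P$ and $S\subseteq A$. A formula is *static* if it contains no modality $[S_\chi!]$. Write $K_a$ for $D_{\{a\}}$ and $\hat K_a$ for $\neg K_a\neg$.

**Operation and modality.** For $Y\subseteq W$, write $w\sim_Yu$ when $w$ and $u$ are both in $Y$ or both outside it. Let $[\![\chi]\!]^M$ be the truth-set of $\chi$ in $M$. The act $S_\chi!$, in which the agents in $S$ speak about the topic $\chi$, turns $M$ into the model $M^{S_\chi!}$ with the same worlds and valuation, and with relations
$$R'_a:=R_a\cap(R_S\cup{\sim_Y}),\qquad\text{where }Y=[\![\chi]\!]^M .$$
Taking intersections, the new relation of a group $G$ is
$$R'_G=R_{G\cup S}\cup(R_G\cap{\sim_Y}).\tag{1}$$
The formula $D_G\varphi$ holds at $w$ when $\varphi$ holds at all $R_G$-successors of $w$. The formula $[S_\chi!]\varphi$ holds at $(M,w)$ when $\varphi$ holds at $(M^{S_\chi!},w)$.

**Axiom system.** Table 1 shows the system $\mathsf L$. It uses the abbreviation
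$$D^\chi_G\varphi:=(\chi\to D_G(\chi\to\varphi))\wedge(\neg\chi\to D_G(\neg\chi\to\varphi)),$$
which is the box modality for $R_G\cap{\sim_{[\![\chi]\!]}}$.

| Static part | Dynamic part |
|---|---|
| Propositional tautologies | $[S_\chi!]p\leftrightarrow p$ |
| $D_G(\varphi\to\psi)\to(D_G\varphi\to D_G\psi)$ | $[S_\chi!]\neg\varphi\leftrightarrow\neg[S_\chi!]\varphi$ |
| $D_G\varphi\to D_H\varphi$, for $G\subseteq H$ | $[S_\chi!]\,(\varphi\wedge\psi)\leftrightarrow([S_\chi!]\varphi\wedge[S_\chi!]\psi)$ |
| Modus ponens | $[S_\chi!]D_G\varphi\leftrightarrow(D_{G\cup S}[S_\chi!]\varphi\wedge D^\chi_G[S_\chi!]\varphi)$ |
| From $\varphi$ infer $D_G\varphi$ | $\mathsf{RE}$: from $\varphi\leftrightarrow\psi$ infer $[S_\chi!]\varphi\leftrightarrow[S_\chi!]\psi$ |

*Table 1: The system $\mathsf L$.*

**Fact 1** (Velázquez-Quesada 2022). *The system $\mathsf L$ is sound and complete for the class of all models. Every formula is provably equivalent in $\mathsf L$ to a static one.*

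The object of study is the smallest class that contains the S5 models and is closed under the action.

**Definition 3 (Conversation).** A *conversation* is a finite sequence of acts. The class $\mathbf C_k$ consists of the models obtained from an S5 model by a conversation of at most $k$ acts, and $\mathbf C:=\bigcup_k\mathbf C_k$.

**Example 1.** Take distinct agents $a,b$, a number $k\geq0$, and $W=\{0,\dots,2^{k+1}-1\}$. Let $R_b$ have the classes
$$\{0\},\ \{1,2\},\ \{3,4\},\ \dots,\ \{2^{k+1}-1\},$$
and let every other agent have the universal relation. Let the atoms $q_1,\dots,q_k$ give, at world $x$, the binary digits of $\lfloor x/2\rfloor$. Suppose $b$ speaks about $q_1,\dots,q_k$ in turn. Agent $a$ keeps the edges of $R_b$ and those between worlds agreeing on all topics. Her relation becomes the path $\{(x,y):|x-y|\le1\}$.

For $k=1$, with $p$ false only at $2$, the formula $K_ap\to K_aK_ap$ fails at $0$ after the conversation. Hence the S5 axioms cannot simply be added to $\mathsf L$. Rule $\mathsf{RE}$ would yield $[\{b\}_{q_1}!]\,(K_ap\to K_aK_ap)$, which is false at a world of an S5 model.

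## 3 *Knowledge* after a conversation

It is convenient to let each group have a primitive relation, as is customary in completeness proofs for distributed knowledge (Fagin et al. 1992).

**Definition 4 (Pseudo-model).** A *pseudo-model* $\langle W,R,V\rangle$ has a reflexive and symmetric relation $R_G$ for each group $G$, with $R_H\subseteq R_G$ whenever $G\subseteq H$. Its *update* by a pair $(S,Y)$, with $S\subseteq A$ and $Y\subseteq W$, is the pseudo-model given by (1). The modality $D_G$ is interpreted by $R_G$, and $[S_\chi!]$ by the update with $(S,[\![\chi]\!])$.

Models with reflexive and symmetric relations, including all those in $\mathbf C$, are pseudo-models, and the two semantics agree on them. The axioms of $\mathsf L$ hold in every pseudo-model, with the last one restating (1). The rules of $\mathsf L$ preserve validity on every class of pseudo-models that is closed under updates.

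**Definition 5 (Decomposition).** A family of relations $T_H$, one for each group, *generates* a pseudo-model if
$$R_G=\bigcup_{H\supseteq G}T_H\qquad\text{for every }G.$$
A pseudo-model is *decomposable* if some family of equivalence relations generates it.

Every pseudo-model is generated by its own relations $R_H$. In particular, S5 models are decomposable.

**Properties.** An *agenda* is a finite sequence $\sigma=(S_1,Y_1)\cdots(S_k,Y_k)$. Write $R^\sigma_G$ for the relations after the corresponding updates. On a given model, every conversation acts as an agenda, with $Y_j$ the truth-set of the $j$th topic at the time it is discussed. Define the equivalence relation
$$Q^\sigma_H:=\bigcap\{\sim_{Y_j}\ :\ S_j\not\subseteq H\},$$
the empty intersection being $W\times W$. It links the worlds that agree on every topic on which someone outside $H$ has spoken.

**Proposition 1.** *If the relations $T_H$ generate a pseudo-model, then the relations $T_H\cap Q^\sigma_H$ generate its update by $\sigma$. Consequently,*

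1. *$R_G\cap Q^\sigma_G\subseteq R_G^\sigma\subseteq R_G$ in every pseudo-model;*
2. *every model in $\mathbf C$ is decomposable.*

*Proof.* For a single pair $(S,Y)$, equation (1) gives
$$R'_G=\bigcup_{H\supseteq G\cup S}T_H\ \cup\ \bigcup_{H\supseteq G}(T_H\cap{\sim_Y})=\bigcup_{H\supseteq G}T'_H,$$
where $T'_H=T_H$ if $S\subseteq H$, and $T'_H=T_H\cap{\sim_Y}$ otherwise. The main claim follows by iteration. For both consequences take $T_H=R_H$, and for the second recall that an intersection of equivalence relations is an equivalence relation. ∎

Thus, an agent's relation never needs more than $2^{n-1}$ equivalence relations to describe it, however long the conversation. The generating relations obtained in this way are far from independent, as they are built from the same initial relations and topics. The next theorem shows that the language detects none of their interactions.

Consider a modal language with one modality $\Box_H$ for each group. Let $t$ be the translation of static formulas that fixes atoms, commutes with Boolean operators and has
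$$t(D_G\varphi):=\bigwedge_{H\supseteq G}\Box_H\,t(\varphi).$$

**Theorem 1.** *For every static $\varphi$, the following are equivalent.*

1. *$\varphi$ is valid on $\mathbf C$.*
2. *$\varphi$ is valid on all decomposable pseudo-models.*
3. *$t(\varphi)$ is valid when the $2^n-1$ modalities $\Box_H$ are interpreted by arbitrary equivalence relations.*

*If these fail, then $\varphi$ is refuted in a model obtained from a finite S5 model by acts that each have one sender and an atomic topic.*

By Fact 1 and the decidability of multi-agent S5, validity on $\mathbf C$ is decidable for the whole language. Moreover, the logic of a single modality $K_a$ on $\mathbf C$ is exactly that of "everybody knows" for $2^{n-1}$ S5 agents. In particular, the laws of one agent's knowledge reveal how many agents there are.

**Proposition 2.** *For $r\ge1$, the formula*
$$\bigwedge_{0\le i\le r}\hat K_ap_i\ \to\bigvee_{0\le i<j\le r}\hat K_a(p_i\wedge\hat K_ap_j)$$
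*is valid on $\mathbf C$ if and only if $r\ge2^{n-1}$.*

*Proof.* By Theorem 1, it suffices to consider decomposable pseudo-models. If $r\ge 2^{n-1}$, then two of the $r+1$ witnesses for the antecedent are reached through the same $T_H$ with $a\in H$. They are therefore $R_a$-related.

For the converse, take a world $o$ and a world $u_H$ for each $H\ni a$. For $H\ni a$, let $\{o,u_H\}$ be the only non-singleton class of $T_H$. Let the other $T_H$ be the identity. Then $R_a$ is a reflexive star with $2^{n-1}$ leaves. If $r<2^{n-1}$, making each $p_i$ true at just one leaf, a different one for each $i$, refutes the formula at $o$. ∎

The case $r=1$ defines Euclidean relations, so this is a weakened form of negative introspection.

## 4 *Introspection* after a conversation

Theorem 1 relies on modalities that are not in the language. This section describes the logic in its own terms.

### 4.1 Exact edges

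**Definition 6 (Exact edge; coherence).** In a pseudo-model, put
$$R^+_G:=\bigcup_{H\supsetneq G}R_H=\bigcup_{b\notin G}R_{G\cup\{b\}},\qquad X_G:=R_G\setminus R^+_G .$$
The pairs in $X_G$ are the *exact $G$-edges*. The pseudo-model is *coherent at $G$* if $X_G^*\subseteq R_G$, where $X_G^*$ is the reflexive and transitive closure of $X_G$.

In a model, an exact $G$-edge is one that every member of $G$ has and every outsider has discarded. Since $X_G$ is symmetric, $X^*_G$ is an equivalence relation. Note also that
$$X_G\subseteq T_G\subseteq R_G\qquad\text{for every generating family }(T_H),\tag{2}$$
because $T_H\subseteq R_G^+$ for $H\supsetneq G$.

**Properties.** Coherence concerns walks of every length, which suggests infinitely many axioms. Yet a shortest counterexample to it cannot be too long. Let
$$m_G:=2^{\,n-|G|}-1,\qquad \ell_G:=2^{m_G}+1,$$
so that $m_G$ is the number of groups properly containing $G$. Write $X_G^k$ for the $k$-fold composition of $X_G$.

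**Proposition 3.** *For every pseudo-model, the following are equivalent.*

1. *It is decomposable.*
2. *It is coherent at every group.*
3. *$X_G^k\subseteq R_G$ for every $G$ and every $k$ with $2\le k\le\ell_G$.*

*Proof.* Item 1 implies item 2 by (2), and item 2 clearly implies item 3.

Next, if the pseudo-model is coherent at every $H\supseteq J$, then
$$R_J=\bigcup_{H\supseteq J}X_H^*.\tag{3}$$
For the inclusion from right to left, $X^*_H\subseteq R_H\subseteq R_J$. For the other, a pair in $R_J$ lies in $X_H$ for any maximal $H\supseteq J$ whose relation contains it. Thus item 2 implies item 1.

It remains to show that item 3 implies item 2. Suppose coherence fails, and let $G$ be a maximal group at which it does. By (3), the relation $R^+_G=\bigcup_{H\supsetneq G}X^*_H$ is a union of $m:=m_G$ equivalence relations $E_1,\dots,E_m$.

Take an $X_G$-walk $w_0,\dots,w_k$ with $(w_0,w_k)\notin R_G$ and $k$ as small as possible. Then $k\geq2$. For $0\le i<j\le k-2$, the pair $(w_i,w_{j+1})$ is in $R_G$, as it is joined by a shorter walk. It is not in $X_G$, as otherwise the given walk could be shortened. Hence
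$$(w_i,w_{j+1})\in R_G^+\ \text{ for } 0\le i<j\le k-2,\qquad\text{whereas}\qquad(w_i,w_{i+1})\notin R^+_G .$$

Choose functions $c_1,\dots,c_m:\{w_0,\dots,w_k\}\to\mathbb R$ such that $c_h(w)=c_h(u)$ if and only if $(w,u)\in E_h$. Consider the matrix
$$B_{ij}:=\prod_{h=1}^m\big(c_h(w_i)-c_h(w_{j+1})\big),\qquad0\le i,j\le k-2 .$$
It vanishes above the diagonal and nowhere on it, so its rank is $k-1$. Expanding the product writes $B$ as a sum of $2^m$ matrices of rank at most one. Therefore $k\le2^m+1=\ell_G$, and item 3 fails. ∎

The rank argument in the last paragraph is the one used for the product dimension of graphs by Lovász et al. (1980); see also Alon (1986).

**Axiom system.** Exact edges can be described with the abbreviation
$$\Delta^\psi_G\varphi:=\Big(\bigwedge_{b\notin G}D_{G\cup\{b\}}\neg\psi\Big)\to D_G(\psi\to\varphi).$$
In words: if the help of any one outsider would let $G$ rule out $\psi$, then $G$ knows that $\psi$ implies $\varphi$. The system $\mathsf{LC}$ consists of $\mathsf L$ and the schemes in Table 2.

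| Name | Scheme |
|---|---|
| $\mathsf T$ | $D_G\varphi\to\varphi$ |
| $\mathsf B$ | $\varphi\to D_G\neg D_G\neg\varphi$ |
| $\mathsf I_{G,k}$, for $2\le k\le\ell_G$ | $D_G\varphi\to\Delta_G^{\psi_1}\Delta_G^{\psi_2}\cdots\Delta_G^{\psi_k}\varphi$ |

*Table 2: The additional axioms of $\mathsf{LC}$.*

The scheme $\mathsf I_{G,k}$ is positive introspection, restricted to possibilities that every outsider could help to discard. For $G=A$ there are no outsiders, and $\mathsf I_{A,2}$ amounts to $D_A\varphi\to D_AD_A\varphi$. For groups with $0,1,2,3,4$ outsiders, $\ell_G$ equals $2,3,9,129,32\,769$.

**Proposition 4.** *If $X^k_G\subseteq R_G$ in a pseudo-model, then every instance of $\mathsf I_{G,k}$ holds throughout it.*

*Proof.* Suppose $\Delta^\psi_G\alpha$ fails at $w$. Then some $R_G$-successor $u$ of $w$ satisfies $\psi\wedge\neg\alpha$, while no $R^+_G$-successor of $w$ satisfies $\psi$. So $(w,u)\in X_G$. Applying this $k$ times, a failure of the consequent of $\mathsf I_{G,k}$ at $w$ gives an $X^k_G$-successor of $w$ at which $\varphi$ fails. Hence $D_G\varphi$ fails at $w$. ∎

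**Theorem 2.** *A formula is derivable in $\mathsf{LC}$ if and only if it is valid on $\mathbf C$.*

This also settles how much of S5 can be added to $\mathsf L$ without the problem shown in Example 1.

**Proposition 5.** *The theorems of $\mathsf{LC}$ form the largest set of formulas that contains the axioms of $\mathsf L$, is closed under its rules, and is valid on S5 models.*

*Proof.* They form such a set by Theorem 2. Let $\Lambda$ be another, and take $\varphi\in\Lambda$. Then $\varphi\leftrightarrow\top$ is in $\Lambda$. Since $[S_\chi!]\top$ is a theorem of $\mathsf L$, rule $\mathsf{RE}$ gives $[S_\chi!]\varphi\in\Lambda$. By iteration, $\varphi$ holds after every conversation on every S5 model. Theorem 2 then makes it derivable in $\mathsf{LC}$. ∎

### 4.2 The size of the axioms

The numbers $\ell_G$ might look like an artefact of the rank argument. In fact they are exact, and other static axioms cannot do substantially better. For a set $\Gamma$ of static formulas, let $\mathsf L+\Gamma$ be $\mathsf L$ with all substitution instances of members of $\Gamma$ as additional axioms.

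**Theorem 3.**

1. *For every group $G$, removing the scheme $\mathsf I_{G,\ell_G}$ from $\mathsf{LC}$ leaves a system that is incomplete for $\mathbf C$.*
2. *Let $n\ge2$ and $a\in A$. Let $\Gamma$ be a set of static formulas valid on $\mathbf C$ such that $\mathsf L+\Gamma$ derives every static formula valid on $\mathbf C$. Then some member of $\Gamma$ has at least $2^{2^{n-1}-2}$ distinct subformulas of the form $K_a\psi$.*

The set $\Gamma$ may be infinite, and derivations may use the dynamic part of $\mathsf L$. In particular, the bound applies to every axiomatisation of the static fragment as a normal modal logic. It is tight up to a factor of about two: the atomic instance of $\mathsf I_{\{a\},\ell_{\{a\}}}$ has $2^{2^{n-1}-1}+2$ subformulas of that form.

### 4.3 Related results in the literature

Public announcements can also lead outside a given class of models, for instance the serial ones. Balbiani et al. (2012) respond by reformulating the logic of announcements. Here the action is kept as it is, and the class is enlarged.

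The difference between validity on initial models and validity after every history appears in Balbiani et al. (2026), for asynchronous sharing of *all* information. There the S5 laws remain valid, so the present question does not arise.

Closest in spirit to Proposition 2 is Ågotnes (2026). It shows that common belief among KD45 agents retains weak forms of negative introspection, including one that depends on the number of agents. In that case introspection is lost by forming a group notion. In the present one it is lost by each individual, through communication.

## 5 Coda: conversations of *bounded* length

By Proposition 2, one measure of the loss of introspection is bounded in terms of $n$ alone. Another grows with every act.

**Proposition 6.** *Let $n\ge2$. The formula $K_a^dp\to K_a^{d+1}p$ is valid on $\mathbf C_k$ if and only if $d\ge2^{k+1}-1$.*

*Proof.* Take an S5 model and an agenda $\sigma$ of length at most $k$. The intersection $E$ of all its relations $\sim_{Y_j}$ has at most $2^k$ classes, and $R_a\cap E\subseteq R^\sigma_a\subseteq R_a$ by Proposition 1.

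A shortest $R^\sigma_a$-path between two worlds stays inside one $R_a$-class. It meets each $E$-class at most twice, since otherwise it would have a shortcut. So it has at most $2^{k+1}-1$ edges. As $R^\sigma_a$ is reflexive, the formula holds for $d\ge 2^{k+1}-1$.

For smaller $d$, use Example 1 with $p$ false only at $d+1$. After the conversation, the formula fails at $0$. ∎

Thus, for $n\geq 2$, the logics of $\mathbf C_0,\mathbf C_1,\dots$ form a strictly decreasing chain whose intersection is $\mathsf{LC}$.

It also follows that, for $n\ge2$, Theorem 2 cannot be improved to strong completeness. Every finite subset of $\{K^d_ap_d\wedge\neg K_a^{d+1}p_d: d\in\mathbb N\}$ is satisfiable in $\mathbf C$, by Example 1 with $k$ large. By Proposition 6, the whole set is satisfiable in no $\mathbf C_k$.

## 6 Summary and further research lines

This paper has identified the logic of S5 agents after topic-based communication. It is a fragment of S5 with one modality per group, and it has an axiomatisation with finitely many schemes. Any static schemes that complete $\mathsf L$ for it must reach a size doubly exponential in the number of agents. Three questions are left open.

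- Theorem 3 concerns static schemes. Can schemes containing $[S_\chi!]$ be substantially shorter?
- The schemes $\mathsf I_{G,k}$ use distributed knowledge. Is the fragment with only individual knowledge finitely axiomatisable?
- Proposition 6 separates the logics of the classes $\mathbf C_k$. What are their axioms?

## A Appendix

### A.1 Proof of Theorem 1

Suppose equivalence relations $T_H$ generate a pseudo-model, and interpret $\Box_H$ by $T_H$. By induction, every static formula has the same truth-set as its translation. Every family of equivalence relations generates a pseudo-model, so items 2 and 3 are equivalent. Item 2 implies item 1 by Proposition 1.

Now suppose item 3 fails. Multi-agent S5 has the finite model property (Fagin et al. 1995, Chapter 3). So $\varphi$ fails somewhere in a *finite* pseudo-model $N$, with domain $W$, generated by equivalence relations $T_H$. It suffices to build an S5 model and a conversation, of the stated kind, that reproduce this failure.

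The construction uses additive secret sharing. The $T_J$-class of a world is split into $n$ shares, one per agent. A member of $J$ knows her share from the start. The share of an agent outside $J$ becomes a topic on which that agent speaks.

**The model.** Let $Z$ be the additive group of integers modulo $|W|$. For each $J$, choose $c_J:W\to Z$ such that $c_J(w)=c_J(u)$ if and only if $(w,u)\in T_J$. The worlds of $M$ are the pairs $(w,s)$ in which $w\in W$ and $s$ assigns an element $s(J,a)\in Z$ to each group $J$ and each $a\in A$, subject to
$$\sum_{a\in A}s(J,a)=c_J(w)\qquad\text{for every }J .$$
There are finitely many such pairs, and every $w\in W$ occurs in one. Define equivalence relations by
$$(w,s)\,R_a\,(u,s')\quad\text{iff}\quad s(J,a)=s'(J,a)\text{ for every }J\ni a.$$
An atom of $\varphi$ holds at $(w,s)$ when it holds at $w$ in $N$. For each $J$, each $a\notin J$ and each $z\in Z$, take a new atom $q_{J,a,z}$, true at $(w,s)$ exactly when $s(J,a)=z$. All other atoms are false everywhere.

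**The conversation.** Let $\sigma$ consist of all the acts $\{a\}_{q_{J,a,z}}!$, in any order. By Proposition 1, the resulting model is generated by the relations $U_H:=R_H\cap Q^\sigma_H$.

The relation $R_H$ requires agreement on the entries $(J,a)$ with $a\in H\cap J$. The relation $Q^\sigma_H$ requires agreement on those with $a\notin H\cup J$. Writing $\triangle$ for symmetric difference,
$$(w,s)\,U_H\,(u,s')\quad\text{iff}\quad s(J,a)=s'(J,a)\text{ whenever }a\notin H\triangle J.$$
The projection $(w,s)\mapsto w$ has the following two properties.

- *Forth.* Suppose $(w,s)\,U_H\,(u,s')$. Taking $J=H$ shows that $s(H,a)=s'(H,a)$ for all $a$. Summing gives $c_H(w)=c_H(u)$, so $(w,u)\in T_H$.
- *Back.* Take a world $(w,s)$ and suppose $(w,u)\in T_H$. For each $J\ne H$, choose $a_J\in H\triangle J$ and add $c_J(u)-c_J(w)$ to the entry $s(J,a_J)$. Call the result $s'$. For $J\neq H$, its entries sum to $c_J(u)$ by construction. For $J=H$, they sum to $c_H(w)=c_H(u)$. So $(u,s')$ is a world, and $(w,s)\,U_H\,(u,s')$.

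Both properties pass to the unions over $H\supseteq G$, which are the relations interpreting $D_G$ on the two sides. By induction, every subformula of $\varphi$ holds at $(w,s)$ after the conversation if and only if it holds at $w$ in $N$. Hence $\varphi$ is refuted as required. ∎

### A.2 Proof of Theorem 2

**Soundness.** The class $\mathbf C$ is closed under all acts, so the axioms and rules of $\mathsf L$ are sound for it. Its relations are reflexive and symmetric, which gives $\mathsf T$ and $\mathsf B$. The schemes $\mathsf I_{G,k}$ are valid on it by Propositions 1, 3 and 4.

**Completeness.** By Fact 1, it suffices to refute on $\mathbf C$ every static formula $\varphi_0$ that is not derivable. Consider the normal modal logic given by the static part of $\mathsf L$ and the static instances of Table 2. It does not contain $\varphi_0$.

Take its canonical structure. The worlds are the maximal consistent sets, and $wR_Gu$ holds when $D_G\alpha\in w$ implies $\alpha\in u$ for all $\alpha$. By the usual truth lemma, $\varphi_0$ fails at some world. By $\mathsf T$, $\mathsf B$ and the axiom $D_G\varphi\to D_H\varphi$, the structure is a pseudo-model.

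This pseudo-model satisfies item 3 of Proposition 3. Indeed, let $w_0,\dots,w_k$ be an $X_G$-walk with $2\le k\le\ell_G$, and let $D_G\varphi\in w_0$. For $1\le j\le k$ and $b\notin G$, the pair $(w_{j-1},w_j)$ is not in $R_{G\cup\{b\}}$. So there is a formula $\theta_{j,b}$ with
$$D_{G\cup\{b\}}\theta_{j,b}\in w_{j-1}\qquad\text{and}\qquad\neg\theta_{j,b}\in w_j .$$
Put $\psi_j:=\bigwedge_{b\notin G}\neg\theta_{j,b}$. Then $\psi_j\in w_j$, and $D_{G\cup\{b\}}\neg\psi_j\in w_{j-1}$ for every $b\notin G$. Since $w_{j-1}R_Gw_j$, it follows for every $\alpha$ that
$$\Delta^{\psi_j}_G\alpha\in w_{j-1}\quad\text{implies}\quad\alpha\in w_j .$$
By $\mathsf I_{G,k}$, the formula $\Delta_G^{\psi_1}\cdots\Delta_G^{\psi_k}\varphi$ is in $w_0$. Applying the implication $k$ times gives $\varphi\in w_k$. As $\varphi$ was arbitrary, $w_0R_Gw_k$.

By Proposition 3, the canonical pseudo-model is decomposable. By Theorem 1, $\varphi_0$ is not valid on $\mathbf C$. ∎

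### A.3 Proof of Theorem 3

The argument uses a bound on the product dimension of even cycles (Lovász et al. 1980). A direct proof is included.

**Lemma 1.** *Let $m\ge0$ and $\ell=2^m+1$. There are words $v_0,\dots,v_\ell\in\{0,1,2\}^m$ such that, for $x<y$, the words $v_x$ and $v_y$ differ in every position if and only if $y=x+1$ or $(x,y)=(0,\ell)$.*

*Proof.* For $m=0$, take three empty words. For $m\ge1$, put $r=2^{m-1}$, so that $\ell=2r+1$. List $\{0,1\}^{m-1}$ as a Gray code $g_1,\dots,g_r$, in which consecutive words differ in exactly one position.

For $1\le j<r$, obtain $e_j$ from $g_j$ by writing $2$ in the position where it differs from $g_{j+1}$. Put $e_0:=g_1$ and $e_r:=g_r$. With $\bar g$ the bitwise complement of $g$, define
$$v_{2j}:=0e_j\ \ (0\le j\le r),\qquad v_{2i-1}:=1\bar g_i\ \ (1\le i\le r),\qquad v_\ell:=12\cdots2 .$$

Words whose indices have the same parity agree in the first position. The words $v_{2i-1}$ and $v_{2j}$ differ everywhere exactly when $g_i$ agrees with $e_j$ wherever $e_j$ is not $2$, that is, when $i\in\{j,j+1\}$. The words $v_\ell$ and $v_{2j}$ differ everywhere exactly when $e_j$ contains no $2$, that is, when $j\in\{0,r\}$. ∎

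**A class of almost coherent pseudo-models.** Fix $G$, and put $m=m_G$, $\ell=\ell_G$ and $W=\{0,\dots,\ell\}$. Match the $m$ positions of the words in Lemma 1 with the groups $H\supsetneq G$. Define the following relations on $W$.

- For $H\supsetneq G$, $T_H$ links $x$ and $y$ when $v_x$ and $v_y$ agree in the position of $H$.
- For $H\not\supseteq G$, $T_H:=W\times W$.
- $T_G:=\{(x,y):|x-y|\le1\}$.

All of them except $T_G$ are equivalence relations. Let the relations $R_J$ be those they generate. By Lemma 1,
$$R_G=(W\times W)\setminus\{(0,\ell),(\ell,0)\},\qquad (x,x+1)\in X_G\ \text{ for }0\le x<\ell .$$

Let $\mathbf F$ be the class of all pseudo-models $\langle W,R^\sigma,V\rangle$, with $\sigma$ any agenda and $V$ any valuation. It is closed under updates, so the axioms and rules of $\mathsf L$ are sound for it. It is also closed under changes of valuation, so a static formula valid on $\mathbf F$ has all its substitution instances valid on $\mathbf F$.

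Let $\iota$ be the instance $D_Gp\to\Delta^{q_1}_G\cdots\Delta^{q_\ell}_Gp$ of $\mathsf I_{G,\ell}$, with distinct atoms. It is valid on $\mathbf C$ but not on $\mathbf F$. To refute it, take the empty agenda, make $p$ false only at $\ell$, and make $q_j$ true only at $j$. Then $D_Gp$ holds at $0$, while the walk $0,1,\dots,\ell$ refutes the consequent.

**Lemma 2.** *Let $N=\langle W,R^\sigma,V\rangle\in\mathbf F$.*

1. *$N$ is coherent at every $H\ne G$.*
2. *Suppose a walk along exact $G$-edges of $N$ joins two worlds that are not $R^\sigma_G$-related. Then it uses every edge $\{x,x+1\}$ with $0\le x<\ell$, and $R^\sigma_G=R_G$.*

*Proof.* By Proposition 1 and (2), the exact $H$-edges of $N$ lie in $T_H\cap Q^\sigma_H$, which is contained in $R^\sigma_H$. For $H\ne G$, the relation $T_H\cap Q^\sigma_H$ is an equivalence relation. This gives item 1.

For item 2, each step of the walk moves by at most $1$ and stays inside one $Q^\sigma_G$-class. Since $R_G\cap Q^\sigma_G\subseteq R^\sigma_G$, the endpoints are not $R_G$-related, so they are $0$ and $\ell$. The walk therefore uses every edge $\{x,x+1\}$. It follows that $Q^\sigma_G$ is universal, so $R^\sigma_G=R_G$ by Proposition 1. ∎

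**Item 1 of the theorem.** The schemes $\mathsf T$ and $\mathsf B$ are valid on $\mathbf F$. By Lemma 2 and Proposition 4, so are $\mathsf I_{H,k}$ for $H\ne G$ and $\mathsf I_{G,k}$ for $k<\ell$. Hence every formula derivable without $\mathsf I_{G,\ell}$ is valid on $\mathbf F$, and $\iota$ is not among them.

**Item 2 of the theorem.** Take $G=\{a\}$, so that $m=2^{n-1}-1\ge1$. The system $\mathsf L+\Gamma$ derives $\iota$. Hence some $\gamma\in\Gamma$ fails at a world of some $N\in\mathbf F$.

Since $\gamma$ is valid on $\mathbf C$, Theorem 1 shows that $N$ is not decomposable. By Proposition 3 and Lemma 2, $N$ is then not coherent at $\{a\}$. By Lemma 2 again, its relation for $\{a\}$ is $R_G$, and every $(x,x+1)$ is an exact $\{a\}$-edge of $N$.

For $1\le i\le\ell-2$, obtain $N_i$ from $N$ by deleting $(i,i+1)$ and $(i+1,i)$ from the relation for $\{a\}$. The following hold.

- $N_i$ is a pseudo-model, because the deleted pairs belong to the relation of no larger group.
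- $N_i$ is coherent at every $H\ne\{a\}$, because that condition does not involve the relation for $\{a\}$.
- $N_i$ is coherent at $\{a\}$. Its exact $\{a\}$-edges lie in $T_G$, and none of them crosses from $\{0,\dots,i\}$ to $\{i+1,\dots,\ell\}$. So no walk along them joins $0$ with $\ell$, or $i$ with $i+1$. These are the only pairs unrelated for $\{a\}$.

Thus $N_i$ is decomposable, and by Theorem 1 the formula $\gamma$ holds throughout it.

For each such $i$, choose a shortest subformula $\delta_i$ of $\gamma$ whose truth-sets in $N$ and $N_i$ differ. The two structures differ only in the relation for $\{a\}$. So $\delta_i$ has the form $K_a\psi$, where $\psi$ has the same truth-set in both.

The truth-value of $K_a\psi$ can change only at a world $x\in\{i,i+1\}$. Moreover, it changes only if the other world of this pair is the sole successor of $x$ in $N$ at which $\psi$ fails. But $0<x<\ell$, so *every* world is a successor of $x$ in $N$. Hence $[\![\neg\psi]\!]^N$ is either $\{i\}$ or $\{i+1\}$.

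It follows that a given subformula can equal $\delta_i$ for at most two values of $i$. There are $\ell-2=2^m-1$ values. Therefore $\gamma$ has at least
$$\left\lceil\frac{2^m-1}{2}\right\rceil=2^{m-1}=2^{2^{n-1}-2}$$
distinct subformulas of the form $K_a\psi$. ∎
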